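# Dimension-Free and Nearly Optimal Regret for High Dimensional Bayesian Optimization using Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection is a common way to scale Bayesian optimization to a large number $D$ of variables. Hoang et al. (2025) bounded the regret of one such method in terms of the inverse squared length scales $\rho_i$ of the Gaussian process prior. The exponent of the horizon $T$ in their bound tends to $1$ as $D$ grows, and the constant diverges. We determine how the optimal regret depends on the length scales. Consider the squared exponential kernel or a Matérn kernel with $\nu>2$, and suppose that $\sum_i\sqrt{\rho_i}$ is bounded above and $\max_i\rho_i$ is bounded below. Then, uniformly in $D$ and up to a factor $T^{o(1)}$, the optimal expected cumulative regret is

$$\sqrt T+\sum_{i=1}^D\min\Big\{T\sqrt{\rho_i},\ \frac1{\sqrt{\rho_i}}\Big\}.$$

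For geometrically decaying $\rho_i$, and for polynomially decaying $\rho_i$ in high dimension, our upper and lower bounds match up to constants. The upper bound is attained by a variable selection algorithm that runs in time polynomial in $D$ and $T$.

## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by modelling it as a Gaussian process (GP). With hundreds of variables, both learning the model and maximizing an acquisition function become hard. Variable selection methods (Li et al., 2017; Song et al., 2022) optimize a few variables at a time and fill in the others.

Hoang et al. (2025) measure the importance of variable $i$ by its inverse squared length scale $\rho_i$. In round $t$, their algorithm LassoBO selects a set $I_t$ of $d_t$ variables and draws $M_t$ random values for the rest. Their main theorem states that, with high probability,

$$R_T\lesssim \sqrt{\beta_TT\gamma_T}+C_D\sqrt{\Big(\sum_{t\le T}\sum_{i\notin I_t}\rho_i\Big)\Big(\sum_{t\le T}M_t^{-2/(D-d_t)}\Big)}.\tag{1}$$

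Here $\beta_T$ is a confidence parameter, $\gamma_T$ is the information gain, and $C_D$ is at least of order $\max_t(D-d_t)$. With their choice $M_t=\lceil t^{1/n}\rceil$, the second term is $O(T^{1-1/(n(D-1))})$. However, $M_t^{-2/(D-d_t)}\ge1/4$ until $M_t$ exceeds $2^{D-d_t}$, so the sublinear rate appears only after exponentially many rounds.

Better rates are known when $D$ is a constant and the acquisition function is maximized exactly. The best expected regret bounds we know are those of Zheng (2026): $O(\sqrt T\log\log T)$ for the squared exponential (SE) kernel and $O(\sqrt{T\log T}\log\log T)$ for Matérn kernels with $\nu>2$. Their constants depend on $D$ and on the length scales, so they do not tell us what many weakly relevant variables cost.

This paper answers that question. Our contributions are:

- An upper bound on the regret, valid for all $D$, $T$ and $\rho$, whose constant depends on the length scales only through $\sum_i\sqrt{\rho_i}$. For fixed $D$ it gives $O(\sqrt T)$ with no logarithmic factor.
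- A lower bound for all algorithms, which matches the upper bound up to $T^{o(1)}$ for each individual profile of length scales.
- An algorithm that attains the upper bound with no nonconvex inner optimization. Its whole run costs about as much as one GP fit.

## 2 Bayesian Optimization with GP

We maximize $f:[0,1]^D\to\mathbb R$. In round $t$ an algorithm, possibly randomized, chooses $\mathbf x^t$ and observes $f(\mathbf x^t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. We write

$$f^*=\max f,\qquad \Delta=f^*-f,\qquad R_T=\sum_{t\le T}\Delta(\mathbf x^t).$$

The function $f$ is drawn from a centered GP, normalized to have unit variance. With $r^2=\sum_i\rho_i(x_i-x_i')^2$, the kernels are

$$k_{\rm SE}=e^{-r^2/2},\qquad k_{\rm Mat}=\frac{2^{1-\nu}}{\Gamma(\nu)}(\sqrt{2\nu}\,r)^\nu B_\nu(\sqrt{2\nu}\,r),$$

where $B_\nu$ is the modified Bessel function of the second kind. The posterior mean is denoted by $\mu$. Variables with $\rho_i=0$ have no effect and are discarded.

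From now on we put $s_i=\sqrt{\rho_i}$ and use the coordinates $u_i=s_ix_i$. The kernel is then isotropic and the domain is $\mathcal B=\prod_i[0,s_i]$.

## 3 The Proposed Algorithm SlopeBO

Related work is reviewed in Appendix A. SlopeBO works through a sequence of increasingly fine partitions of $\mathcal B$. It keeps a list of active cells, each with an estimate $a\in\mathbb R^D$ of the gradient, called its *slope*. The *anchor* $\bar u$ of a cell is a vertex that maximizes $\langle a,\cdot\rangle$. The components of Algorithm 1 are defined below.

> **Algorithm 1: SlopeBO** (halted after $T$ queries)
>
> 1. Activate all cells of $\mathcal Q_0$, with slope $0$.
> 2. For $\ell=0,\dots,L$:
>    1. Select the variables $I_\ell$ and probe every active cell.
>    2. Compute $\mu$ from all the data. For each active cell $Q$, set $F_Q(u)=\mu(\bar u)+\langle\nabla\mu(\bar u),u-\bar u\rangle$.
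>    3. Let $\hat F_\ell=\max_Q\max_{u\in Q}F_Q(u)$. A point $\hat u_\ell$ attaining it is the *recommendation*.
>    4. Replace each active $Q$ by those of its children $Q'\in\mathcal Q_{\ell+1}$ with $\max_{Q'}F_Q\ge\hat F_\ell-\epsilon_\ell$. Give them the slope $\nabla F_Q$.
> 3. Query $\hat u_L$ in all remaining rounds.
>
> The guard of Section 3.2 may end step 2 early.

### 3.1 Variable Importance

Let $S\ge\max\{1,\sum_is_i\}$, and let $A$ be a large constant depending only on $\nu$ and $\sigma$. Level $\ell$ has mesh $h_\ell=2^{-\ell}/(AS)$. Its resolution $\tau_\ell$ is the solution of

$$\varphi(\tau_\ell)=h_\ell^2,\qquad \varphi(\tau)=\tau+\sum_i\min\{s_i,\tau^2/s_i\}.\tag{2}$$

The selected variables are $I_\ell=\{i:s_i>\tau_\ell\}$.

The partition $\mathcal Q_\ell$ is obtained by halving each interval $[0,s_i]$ until its pieces have length $b_i\le h_\ell$. Thus variables with $s_i>h_\ell$ are *split*, and have $b_i>h_\ell/2$. The other selected variables are tested only at their two endpoints. Unselected variables stay at the anchor.

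Let $L$ be the last level with $\tau_L\ge T^{-1/2}$. If there is none, the algorithm queries arbitrary points. The confidence and accuracy parameters are

$$p_\ell=A^3S^2+16(L-\ell),\qquad \epsilon_\ell=Ap_\ell^{3/2}h_\ell^2 .$$

### 3.2 Slope-Based Search

**Probing a cell.** Drop the index $\ell$ and put $\lambda_j=2^j\tau$. First query $\bar u$ a total of $\lceil\tau^{-2}\rceil$ times. Then group the selected variables by the estimated cost of moving them:

$$G_0=\{i\in I:|a_i|b_i\le\lambda_0\},\qquad G_j=\{i\in I:\lambda_{j-1}<|a_i|b_i\le\lambda_j\}\quad(j\ge1).$$

Cut each $G_j$ greedily into blocks with $\sum b_i^2\le2h^2$, all but at most one of which have $\sum b_i^2\ge h^2$. For each block of $G_j$, query

$$N_j=\lceil(j+1)^2p^4/\lambda_j^2\rceil$$

independent random vertices of the cell. These agree with $\bar u$ outside the block and take independent uniform endpoints inside it. Costly variables are therefore moved rarely.

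**The guard.** For a point $u$ proposed from a cell of level at least $m$, let $\hat\Delta_m(u)=\hat F_m-F_Q(u)$, where $Q$ is the level-$m$ ancestor of that cell. The algorithm stops exploring in either of the following cases.

- **(G1)** For some completed level $m$, the next query would raise the sum of $\hat\Delta_m$, over the queries made after level $m$, above $2T\epsilon_m$.
- **(G2)** A new recommendation has $\hat\Delta_m(\hat u_\ell)>4\epsilon_m$ for some $m<\ell$. That recommendation is rejected, and all others are accepted.

It then queries the latest accepted recommendation in all remaining rounds.

## 4 Theoretical Analysis

**Assumption 4.1.** The function $f$ is a sample path of a GP with a known SE kernel, or a known Matérn kernel with $\nu>2$.

For $0\le\eta\le1/2$, define

$$\Psi_\eta(T)=\sqrt T+\sum_{i=1}^D\frac{\min\{T\rho_i,(T\rho_i)^\eta\}}{\sqrt{\rho_i}} .$$

The expression in the abstract is $\Psi_0(T)$. The following theorems are proved in Appendices C–E.

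**Theorem 4.2 (Upper bound).** *Under Assumption 4.1, there are constants $A$ and $C$, depending only on $\nu$ and $\sigma$, such that for all $D$, $\rho$, $T$ and $\eta\in(0,1/2]$, SlopeBO satisfies*

$$\mathbb ER_T\le e^{CS^2/\eta^3}\,\Psi_\eta(T).$$

**Theorem 4.3 (Lower bound).** *Under Assumption 4.1, suppose that $\sum_i\sqrt{\rho_i}\le S$ and $\max_i\rho_i\ge\rho_0>0$. There is $c>0$, depending only on $S,\rho_0,\nu,\sigma$, such that for all $D$ and $T$ every algorithm satisfies*

$$\mathbb ER_T\ge c\,\Psi_0(T).$$

The algorithm does not depend on $\eta$, so we may choose $\eta$ freely.

**Corollary 4.4.** *With a constant $C$ depending only on $\nu$ and $\sigma$, SlopeBO satisfies the following.*

*(a) For all $D$, $\rho$ and $T$,*

$$\mathbb ER_T\le \exp\big(CS^2+C\sqrt S\log^{3/4}T\big)\Psi_0(T).$$

*(b) For fixed $D$ and $\rho$, $\ \limsup_{T\to\infty}\mathbb ER_T/\sqrt T\le e^{CS^2}$.*

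*(c) For any sets $I_1,\dots,I_T$ of at most $d$ variables each,*

$$\mathbb ER_T\le e^{CS^2}\Big((d+1)\sqrt T+\sum_{t\le T}\sum_{i\notin I_t}\sqrt{\rho_i}\Big).$$

*Proof.* For (a), use $\Psi_\eta\le(TS^2)^\eta\Psi_0$ with $\eta=\min\{1/2,(S^2/\log T)^{1/4}\}$. For (b), take $\eta=1/4$. For (c), take $\eta=1/2$. Bound the terms of the $d$ largest $\rho_i$ by $\sqrt T$ and the others by $T\sqrt{\rho_i}$. ∎

**Comparison with (1).** Part (c) has the same form as (1), but contains no information gain. By the Cauchy–Schwarz inequality, whenever $M_t\le2^{D-d_t}$ the second term of (1) is at least of order

$$\sum_t\sqrt{D-d_t}\sum_{i\notin I_t}\sqrt{\rho_i}.$$

So for bounded $S$, part (c) already saves a factor $\sqrt{D-d}$ on this term. Part (a) shows more: the cost of variable $i$ essentially stops growing after $1/\rho_i$ rounds, when it reaches the length scale $1/\sqrt{\rho_i}$.

**The role of $S$.** No regret bound can hold uniformly over profiles for which $\sum_is_i$ is unbounded, even for $T=1$, where $\mathbb ER_1=\mathbb Ef^*$. To see this, fix an integer $K\ge2$. If $\|s\|_2\le K$, comparison with a linear process gives $\mathbb Ef^*\ge c(K)\sum_is_i$. Otherwise the diagonal of $\mathcal B$ contains $K$ points at mutual distance at least $1$, and $\mathbb Ef^*\ge c\sqrt{\log K}$.

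**Computational Complexity.** Every probed cell uses a query, so the list of active cells can be truncated at $T+1$ entries. The children in step 2.4 are found by a depth-first search that halves one coordinate at a time. An affine function is maximized over a box coordinatewise, so this costs $O(D)$ per parent and per child. An incremental Cholesky factorization gives all the posterior means. The whole run takes $O(T^3+T^2D+TD\log D)$ arithmetic operations and evaluations of the kernel and its derivative, whatever the value of $S$.

## 5 Examples

Theorems 4.2 and 4.3 give the following optimal rates, with constants independent of $D$.

| Length scales | Range | Optimal $\mathbb ER_T$ |
|---|---|---|
| $\rho_i=4^{-i}$ | all $D,T$ | $\Theta(\sqrt T)$ |
| $\rho_i=i^{-2a}$, $a>1$ | $D\ge T^{1/(2a)}$ | $\Theta(T^{\frac12+\frac1{2a}})$ |
| $\rho_i=1$ for $i\le d$, otherwise $\rho_i=D^{-2}$ | $d\ge1$ fixed, $D\ge2d$ | $(\sqrt T+\min\{T,D^2\})\,T^{o(1)}$ |

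The first row uses $\eta=1/4$, the second uses $\eta=1/2$, and the third uses Corollary 4.4(a).

In the second row, the bound (1) diverges as $D\to\infty$, whichever variables are selected. In the third row, if the $d$ important variables are selected, (1) is at least of order $\sqrt D\,T$ until $T$ is exponential in $D$.

## 6 Conclusion

When the inverse length scales are summable, the regret of BO is $\sqrt T$ plus a separate charge for each variable, up to a subpolynomial factor. A variable with length scale $l$ is charged $\min\{l,T/l\}$. Variable selection combined with local linear models attains this rate in polynomial time. Appendix F lists what remains open.

---

# Supplementary Materials

## A Related Work

**Variable selection and restricted search.** Chen et al. (2012) treat functions that depend on only a few variables, whereas here every variable may matter. Tran-The et al. (2020) and Hoang et al. (2025) maximize the acquisition function over random subspaces, and Kim et al. (2025) over random grids. With polynomially many candidates, the regret exponents in these three works tend to $1$ as $D$ grows.

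**Regret in fixed dimension.** Information gain bounds go back to Srinivas et al. (2010). Scarlett (2018) proved a nearly $\sqrt T$ upper bound and a $\sqrt T$ lower bound for $D=1$. Shekhar and Javidi (2021) extended the lower bound to fixed $D$. Iwazaki (2025) and Takeno and Iwazaki (2026) proved $\tilde O(\sqrt T)$ bounds with high probability. The closest analysis to ours is that of Zheng (2026), who bounds the expected number of near-optimal grid cells in fixed dimension. Lemma C.2 is a dimension-free bound of this kind that also controls the shape of $f$ on those cells.

**Borrowed ideas.**

- Refining and eliminating cells follows Munos (2011), de Freitas et al. (2012), Shekhar and Javidi (2018) and Scarlett (2018).
- The probes are simultaneous perturbations in the sense of Spall (1992). For linear surrogates in BO, see Doumont et al. (2026).
- Confidence levels that decrease towards the horizon appear in Auer and Ortner (2010).
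- Lemma C.2 is a discrete version of the Kac–Rice method (Adler and Taylor, 2007). Its bilinear estimate follows the usual proof of Chevet's inequality.
- Step 2 of Lemma E.2 is a quantitative form of the convexity argument for uniqueness of Gaussian maximizers (cf. Kim and Pollard, 1990).

## B Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm, $|v|_a=\sum_i|a_iv_i|$, and $\Omega=\max_{\mathcal B}\Delta$. In Appendices B–D, constants $C$ depend only on $\nu$ and $\sigma$, and **not on $A$**. We take $A$ large in terms of them.

We use two standard results on continuous centered Gaussian processes over compact sets (Adler and Taylor, 2007, Chapter 2).

- *Sudakov–Fernique.* If $\|X_x-X_y\|_{L^2}\le\|Y_x-Y_y\|_{L^2}$ for all $x,y$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- *Borell–TIS.* For $y>0$, $\ \mathbb P(\sup X>\mathbb E\sup X+y\sup_x\|X_x\|_{L^2})\le e^{-y^2/2}$.

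**Increments.** Regard $f$ as a stationary process on $\mathbb R^D$. Its kernel is

$$k(v)=\mathbb Ee^{-\Theta\|v\|^2/2}=\mathbb Ee^{\mathrm i\langle\omega,v\rangle},\qquad \omega\mid\Theta\sim\mathcal N(0,\Theta\,\mathrm{Id}).$$

Here $\Theta=1$ for the SE kernel. For the Matérn kernel, $1/\Theta$ is Gamma distributed with shape and rate $\nu$. Since $\nu>2$, we have $1\le\mathbb E\Theta\le2$, and $\mathbb E\Theta^{2+\alpha}<\infty$ for some $\alpha\in(0,1]$. The second and fourth moments of $\omega$ give

$$\|f(u)-f(u')\|_{L^2}\le C\|u-u'\|,\qquad \|\langle\nabla f(u)-\nabla f(u'),v\rangle\|_{L^2}\le C\|u-u'\|\|v\|.\tag{3}$$

In particular $f$ has a $C^1$ version. Comparison with a linear process and Borell–TIS give

$$\mathbb E\Omega\le CS,\qquad\mathbb E\sup_{\mathcal B}|\partial_if|\le CS,\qquad\mathbb P(\Omega>CS+2y)\le e^{-y^2/2}.\tag{4}$$

**Regression on the gradient.** Fix $z$ and let $g=\nabla f(z)$. Its coordinates are independent $\mathcal N(0,\mathbb E\Theta)$ variables, so each $|g_i|$ has density at most $1$. Put $q(x)=\mathbb E[\Theta e^{-\Theta x/2}]/\mathbb E\Theta$. Then $q(0)=1$, $0<q\le1$ and $|q'|\le C$. Define $\tilde f$ by

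$$f(z+v)=f(z)+q(\|v\|^2)\langle g,v\rangle+\tilde f(v).\tag{5}$$

Since $\mathrm{Cov}(f(z+v),g)=-\nabla k(v)$, the pair $(f(z),\tilde f)$ is independent of $g$. The process $\tilde f$ is an orthogonal projection of $f(z+\cdot)-f(z)$ in $L^2$, so it also satisfies (3). Moreover $\tilde f(0)=0$ and $\nabla\tilde f(0)=0$, whence $\|\tilde f(v)\|_{L^2}\le C\|v\|^2$.

**The posterior.** Given the data and the randomness of the algorithm, $f-\mu$ is a centered GP. Its covariance is the one we would obtain if the query points had been fixed in advance. A posterior variance is therefore at most the prior mean squared error of any linear estimator, computed with the points held fixed.

For a bound in the other direction, reveal $f(z)$, $\tilde f$ and all coordinates of $g$ except $g_i$. By (5), after queries $u^1,\dots,u^{t-1}$, even with this extra information the variance of $g_i$ is at least

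$$\Big(1+\sigma^{-2}\sum_{j<t}(u^j_i-z_i)^2\Big)^{-1}.\tag{6}$$

## C Geometry of the Sample Path

Fix a level and drop its index. Let $\theta=10^{-3}$ and $\mathcal V=\prod_i[-b_i,b_i]$. Every $v\in\mathcal V$ has $\|v\|^2\le hS\le1/A$, so $q(\|v\|^2)\ge1/2$. Let $z_Q$ be a vertex of the cell $Q$ at which $f$ is largest.

For $p\ge S^2$, call a point $z$ with gradient $g$ **$p$-regular** if, for all $v,w\in\mathcal V$ and $y>0$,

$$|\langle\nabla f(z+w)-g,v\rangle|\le\theta(|v|_g+|w|_g)+C_1p^{3/2}h^2,\tag{R1}$$

$$\sum_ib_i\mathbf 1\{|g_i|\le y\}\le9(Sy+ph),\tag{R2}$$

$$\#\{i\in I:|g_i|b_i\le y\}\le9\Big(p+\sum_{i\in I}\min\{1,y/b_i\}\Big).\tag{R3}$$

The constant $C_1$ is fixed in the proof of Lemma C.2 and does not depend on $A$. Regularity is monotone in $p$, and every point is $p$-regular for $p$ large enough.

**Lemma C.1.** *Let $Y(y)=\sum_iw_i\mathbf 1\{U_i\le y\}$, where $w_i\in[0,1]$ and the $U_i\ge0$ are independent with continuous laws. For $p\ge1$, with probability at least $1-e^{-p}$, we have $Y(y)\le8(\mathbb EY(y)+p)$ for all $y$.*

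*Proof.* For $j\ge0$ let $y_j\le\infty$ be the largest $y$ with $\mathbb EY(y)\le2^jp$. Since $\mathbb Ee^{Y}\le e^{2\mathbb EY}$, we have $\mathbb P(Y(y_j)>2^{j+2}p)\le e^{-2^{j+1}p}$. These probabilities sum to at most $e^{-p}$. For a given $y$, use the least $j$ with $y\le y_j$. ∎

**Lemma C.2 (Counting cells).** *Let $\kappa\ge0$, $p\ge S^2$ and $B=\exp(CS^2+C\sqrt{S\kappa})$. The expected number of cells with $\Delta(z_Q)\le\kappa h^2$ is at most $B$. The expected number of such cells for which $z_Q$ is not $p$-regular is at most $Be^{-p/2}$.*

*Proof.* Fix a cell $Q$, a vertex $z$ of $Q$ and signs $\chi\in\{\pm1\}^D$. Use (5) at $z$, and condition on $\operatorname{sign}g=\chi$. This event has probability $2^{-D}$ and is independent of $\tilde f$ and of the $|g_i|$. Divide the coordinates into three sets:

- $J_0$ contains those with $z_i+\chi_ib_i\notin[0,s_i]$.
- $J_1$ contains the remaining unsplit coordinates.
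- $J_2$ contains the remaining split coordinates.

Put $n_1=|J_1|$ and $n_2=|J_2|$.

*Step 1: regularity.* We construct an event $\mathcal A$, determined by $\tilde f$ and $(|g_i|)_{i\in J_0}$, such that $z$ is $p$-regular outside $\mathcal A$ and

$$\mathbb P(\mathcal A)\le3e^{n_1+n_2-p}.\tag{7}$$

If $n_1+n_2>p$, take the whole space. Otherwise let $g^\circ$ equal $g$ on $J_0$ and $0$ elsewhere. Apply Lemma C.1 on $J_0$ twice: with $w_i=b_i/h$ and $U_i=|g_i|$, and with $w_i=\mathbf 1\{i\in I\}$ and $U_i=|g_i|b_i$. There are at most $p$ other coordinates. Hence, except with probability $2e^{-p}$, (R2) and (R3) hold for $g^\circ$, and therefore for $g$.

Fix such a $g^\circ$. Put $r_j=4^jp^{3/2}h^2$ and $P_j=\{v\in\mathcal V:|v|_{g^\circ}\le r_j\}$ for $j\ge0$. For $v\in P_j$, $\xi\in\mathbb R^D$ and $y>0$,

$$\langle\xi,v\rangle\le r_j/y+\sum_ib_i|\xi_i|\,\mathbf 1\{|g^\circ_i|\le y|\xi_i|\}.$$

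Choose $y=2^j\sqrt p\,h$, and recall that $S\le\sqrt p$. Taking $\xi$ to be a sign vector, (R2) gives $\|v\|_1\le C2^jph$. Hence $\|v\|^2\le\varrho_j^2:=C2^jph^2$ on $P_j$.

Now take $\xi$ standard Gaussian. The expectation of the last sum is unchanged if all the $\xi_i$ are replaced by $\xi_1$. So (R2) also gives $\mathbb E\sup_{P_j}\langle\xi,v\rangle\le C2^jph$.

Consider $X(w,v)=\langle\nabla\tilde f(w),v\rangle$ on $P_j\times P_j$. It is odd in $v$. By (3), its increments are at most $C\varrho_j(\|w-w'\|+\|v-v'\|)$ in $L^2$, and its standard deviation is at most $C\varrho_j^2$. Sudakov–Fernique and Borell–TIS show that, except with probability $e^{-2^{j+1}p}$,

$$\sup_{P_j\times P_j}|X|\le C(2^jp)^{3/2}h^2=Cr_0^{1/4}r_j^{3/4}.$$

These probabilities sum to at most $e^{-p}$. Let $\mathcal A$ be the union of all the exceptional events, so that (7) holds.

Outside $\mathcal A$, given $v,w\in\mathcal V$, take the least $j$ with $v,w\in P_j$. Then $r_j\le r_0+4(|v|_g+|w|_g)$, and Young's inequality gives

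$$|X(w,v)|\le\tfrac\theta2(|v|_g+|w|_g)+C_1r_0 .$$

Finally, differentiating (5) gives

$$\nabla f(z+w)-g=\nabla\tilde f(w)+(q(\|w\|^2)-1)g+2q'(\|w\|^2)\langle g,w\rangle w.$$

When paired with $v$, the last two terms contribute at most $(C/A)(|v|_g+|w|_g)$. This proves (R1).

*Step 2: near-optimality forces small derivatives.* Suppose that $z=z_Q$ and $\Delta(z)\le\kappa h^2$. For $i\in J_1$, the point $z+\chi_is_ie_i$ is another vertex of $Q$. By (5),

$$|g_i|\le s_iZ_i,\qquad Z_i=2|\tilde f(\chi_is_ie_i)|/s_i^2 .$$

For $v=\sum_{i\in J_2}\chi_ib_ie_i$ we have $z+v\in\mathcal B$, so $f(z+v)-f(z)\le\kappa h^2$. Since $b_i>h/2$ on $J_2$,

$$\sum_{i\in J_2}|g_i|\le4h(\kappa+n_2Z_0),\qquad Z_0=|\tilde f(v)|/(n_2h^2),$$

where $Z_0=0$ if $n_2=0$. Each $Z_i$, including $Z_0$, is the absolute value of a centered Gaussian variable of variance at most $C$.

Given $\tilde f$ and $(|g_i|)_{i\in J_0}$, the probability of these constraints is at most the volume of the set they define, namely

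$$\prod_{i\in J_1}(s_iZ_i)\cdot\frac{(4h)^{n_2}(\kappa+n_2Z_0)^{n_2}}{n_2!}.$$

Apply Hölder's inequality with exponents $2,4,4$, and use $\|Z_i\|_{L^m}\le C\sqrt m$. The probability that both the constraints and $\mathcal A$ hold is at most

$$\mathbb P(\mathcal A)^{1/2}\,(C\sqrt{n_1})^{n_1}\prod_{i\in J_1}s_i\cdot\frac{(Ch)^{n_2}(\kappa+n_2^{3/2})^{n_2}}{n_2!}.$$

*Step 3: summation.* Fix $J_1$ and $J_2$, and count the triples $(Q,z,\chi)$ coordinate by coordinate. A coordinate in $J_0\cup J_1$ allows two choices of interval, endpoint and sign. A coordinate in $J_2$ allows at most $4s_i/b_i\le8s_i/h$. After multiplication by $2^{-D}$, the total weight is at most $\prod_{i\in J_2}(4s_i/h)$.

Since $\sum_{|J|=n}\prod_{i\in J}s_i\le S^n/n!$, (7) bounds the second expectation in the lemma by

$$\sqrt3\,e^{-p/2}\sum_{n\ge0}\frac{(CS\sqrt n)^n}{n!}\ \sum_{n\ge0}\frac{(CS)^n(\kappa+n^{3/2})^n}{(n!)^2}.$$

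Use $(\kappa+n^{3/2})^n\le2^n(\kappa^n+n^{3n/2})$ and $n^n\le e^nn!$, together with

$$\sum_n\frac{x^n}{\sqrt{n!}}\le\sqrt2\,e^{x^2},\qquad\sum_n\frac{x^n}{(n!)^2}\le e^{2\sqrt x}.$$

This gives $Be^{-p/2}$. The first expectation is bounded in the same way, with $\mathbb P(\mathcal A)$ replaced by $1$. ∎

**Lemma C.3 (Regular cells are nearly linear).** *Suppose that $z=z_Q$ is $p$-regular with gradient $g$, and put $r=C_1p^{3/2}h^2$. For all $u,u'\in Q$,*

$$\Delta(z)+\tfrac12|u-z|_g\le\Delta(u)+5r,\tag{8}$$

$$|f(u)-f(u')-\langle\nabla f(u'),u-u'\rangle|\le8\theta(\Delta(u)+\Delta(u'))+4r.\tag{9}$$

*Proof.* Integrating (R1) along a segment gives

$$|f(u)-f(z)-\langle g,u-z\rangle|\le2\theta|u-z|_g+r.\tag{10}$$

Let $z'$ be a vertex of $Q$ that maximizes $\langle g,\cdot\rangle$, so that $\langle g,z'-u\rangle=|z'-u|_g$ on $Q$. Since $f(z')\le f(z)$, (10) gives $|z'-z|_g\le2r$. Hence

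$$\langle g,u-z\rangle=|z'-z|_g-|z'-u|_g\le4r-|u-z|_g.$$

Together with (10), this yields (8).

Put $\Sigma=|u-z|_g+|u'-z|_g$. Apply (10) at $u$ and at $u'$, and apply (R1) with $w=u'-z$ and $v=u-u'$. The left side of (9) is then at most $4\theta\Sigma+3r$. By (8), $\Sigma\le2\Delta(u)+2\Delta(u')+20r$, and (9) follows. ∎

From now on $p=p_\ell$ and $\epsilon=\epsilon_\ell$. For large $A$ we have $r\le\epsilon/100$ and $4\epsilon_\ell\le\epsilon_{\ell-1}\le5\epsilon_\ell$.

Let $H_\ell$ be the number of cells with $\Delta(z_Q)\le20\epsilon$. Let $\mathcal G_\ell$ be the event on which all of the following hold:

- $\Omega\le A\sqrt p$;
- $H_\ell\le e^{p/2}$;
- $z_Q$ is $p$-regular for every cell with $\min_Q\Delta\le20\epsilon$.

**Lemma C.4.** *We have $\mathbb EH_\ell\le\exp(CS^2+C\sqrt{AS}\,p^{3/4})$ and $\mathbb P(\mathcal G_\ell^c)\le3e^{-p/4}$.*

*Proof.* The first claim is Lemma C.2 with $\kappa=20Ap^{3/2}$. For every $p'\ge A^3S^2$,

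$$CS^2+C\sqrt{AS}\,(p')^{3/4}\le CA^{-1/4}p'\le p'/6.\tag{11}$$

So the condition on $H_\ell$ fails with probability at most $e^{-p/4}$. By (4), the same is true of the condition on $\Omega$.

Suppose a cell violates the third condition. Then for some $j\ge0$, the vertex $z_Q$ is $2^{j+1}p$-regular but not $2^jp$-regular. By (8), $\Delta(z_Q)\le21A(2^jp)^{3/2}h^2$. By Lemma C.2 and (11), such a cell exists with probability at most $\sum_je^{-2^jp/3}\le e^{-p/4}$. ∎

## D Proof of Theorem 4.2

We first study the *ideal run*, which executes all the levels $0,\dots,L$ with no guard and no horizon. The real run coincides with it until the real run stops exploring.

Call level $\ell$ **valid** if some active cell contains a maximizer of $f$, and every active cell $Q$ satisfies

$$\Delta(u)\le20\epsilon+2|u-\bar u|_a,\qquad|u-\bar u|_a\le5\epsilon+2\Delta(u)\qquad(u\in Q).\tag{12}$$

Call a slope $a$ **spread** if, for all $y>0$,

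$$\sum_ib_i\mathbf 1\{|a_i|\le y\}\le200(Sy+ph),\tag{13}$$

$$\#\{i\in I:|a_i|b_i\le y\}\le200\Big(p+\frac\epsilon y+\sum_{i\in I}\min\{1,y/b_i\}\Big).\tag{14}$$

Whether a slope is spread is determined by the history before the level.

**Lemma D.1.** *If level $\ell$ is valid and $\mathcal G_\ell$ holds, then there are at most $H_\ell$ active cells. Each has a $p$-regular vertex $z_Q$ and a spread slope.*

*Proof.* By (12), $\Delta(z_Q)\le\Delta(\bar u)\le20\epsilon$. This gives the count and the regularity.

Let $g=\nabla f(z_Q)$. For a set $G$ of coordinates, let $u$ be the vertex that differs from $\bar u$ exactly on $G$. By (8) and (12),

$$\sum_{i\in G}|g_i|b_i=|u-\bar u|_g\le2\Delta(u)+2\Delta(\bar u)+20r\le4\sum_{i\in G}|a_i|b_i+81\epsilon .$$

Take $G=\{i:|a_i|\le y\}$, and let $\beta$ be the left side of (13). Split $G$ according to whether $|g_i|\le y':=8y+\epsilon/(ph)$. By (R2),

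$$\beta\le9(Sy'+ph)+\frac{4y\beta+81\epsilon}{y'}\le9(Sy'+ph)+\frac\beta2+81ph.$$

Since $S\epsilon/(ph)=AS\sqrt p\,h\le ph$, (13) follows.

Next take $G$ to be the set in (14), and split it according to whether $|g_i|b_i\le8y$. By (R3),

$$|G|\le9\Big(p+8\sum_{i\in I}\min\{1,y/b_i\}\Big)+\frac{|G|}2+\frac{81\epsilon}{8y},$$

which gives (14). ∎

For an active cell put $\delta_0=(f-\mu)(\bar u)$ and $\delta_i=\partial_i(f-\mu)(\bar u)$, where $\mu$ is computed at the end of the level. Call the cell **accurate** if

$$|\delta_0|+\sum_{i=1}^Db_i(|\delta_i|-\theta|a_i|)_+\le\epsilon/8.\tag{15}$$

**Lemma D.2.** *Given the history before the level, a cell with a spread slope is accurate with probability at least $1-e^{-p}$.*

*Proof.* We show that the left side of (15) has conditional $L^p$ norm at most $Cp^{3/2}h^2=C\epsilon/A$. Markov's inequality then bounds the failure probability by $(8C/A)^p\le e^{-p}$.

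*The anchor and the unselected variables.* By (2), $\tau\le h^2$ and $\sum_{i\notin I}s_i\le h^2$. The standard deviation of $\delta_0$ is at most $\sigma\tau$, and that of each $\delta_i$ is at most $\sqrt2$. So $\delta_0$ and the unselected variables contribute at most $C\sqrt p\,h^2$.

*A selected variable.* Let $i\in G_j$ and $N=N_j$. Let $U_1,\dots,U_N$ be the queries for the block of $i$, with observations $y_1,\dots,y_N$. Let $\xi_n=\pm1$ indicate whether $U_n$ takes the upper or the lower endpoint in coordinate $i$.

With $f$ held fixed, put $\bar g_i=2\mathbb E_U[\xi_1f(U_1)]/b_i$. This is an average of $\partial_if$ over points within distance $\sqrt2h$ of $\bar u$. By (3), the prior $L^2$ distance between $\bar g_i$ and $\partial_if(\bar u)$ is at most $Ch$.

With the points held fixed, let $W_i$ be the prior $L^2$ norm of $\frac2N\sum_n\xi_ny_n-b_i\bar g_i$. The noise contributes at most $2\sigma/\sqrt N$ to $W_i$. As functions of the random points, the $\xi_nf(U_n)$ are i.i.d. unit vectors in a Hilbert space. So $W_i$ has mean at most $C/\sqrt N$, and changes by at most $C/N$ when one point changes. The bounded differences inequality gives $\|W_i\|_{L^m}\le C\sqrt{m/N}$ for all $m\ge1$.

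By Appendix B, the posterior standard deviation of $\partial_if(\bar u)$ is at most $Ch+W_i/b_i$. Thus $|\delta_i|\le(Ch+W_i/b_i)|\zeta_i|$, where $\zeta_i$ is standard normal and independent of the points. With $Y_i=W_i|\zeta_i|$,

$$b_i(|\delta_i|-\theta|a_i|)_+\le b_i\big(Ch|\zeta_i|-\tfrac\theta2|a_i|\big)_++\big(Y_i-\tfrac\theta2|a_i|b_i\big)_+ .\tag{16}$$

*The first term of (16).* By Cauchy–Schwarz and the Gaussian tail bound, its $L^p$ norm is at most $Ch\sqrt p\,b_i\exp(-a_i^2/(Cph^2))$. By (13),

$$\sum_ib_ie^{-a_i^2/(Cph^2)}=\int_0^\infty e^{-x}\sum_ib_i\mathbf 1\{|a_i|\le h\sqrt{Cpx}\}\,dx\le Cph.$$

These terms therefore contribute at most $Cp^{3/2}h^2$.

*The second term of (16).* It is at most $Y_i^{j+1}(\theta\lambda_j/4)^{-j}$, because $|a_i|b_i>\lambda_j/2$ when $j\ge1$. Also

$$\|Y_i\|_{L^{(j+1)p}}\le C(j+1)p/\sqrt{N_j}\le C\lambda_j/p.$$

Since $p$ is large, the $L^p$ norm of this term is at most $C\lambda_j8^{-j}/p=C\tau4^{-j}/p$. By (14), the sum over $i\in I$ is at most

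$$\frac Cp\Big(p\tau+\epsilon+\tau^2\sum_{i\in I}\frac1{b_i}\Big).$$

There are at most $S/h$ split variables, so (2) gives $\tau^2\sum_{i\in I}1/b_i\le h^2+2Sh^2$. The last display is therefore at most $Cp^{3/2}h^2$. ∎

Let $\mathcal E_\ell$ be the event that, for every $m\le\ell$, $\mathcal G_m$ holds and all active cells of level $m$ are accurate. Let $\mathcal E_{-1}$ be the whole space.

**Lemma D.3.** *On $\mathcal E_{\ell-1}\cap\mathcal G_\ell$, level $\ell$ is valid. On $\mathcal E_\ell$, throughout its active cells,*

$$\hat\Delta_\ell\le\epsilon_\ell+\tfrac32\Delta,\qquad\Delta\le2\epsilon_\ell+2\hat\Delta_\ell.\tag{17}$$

*Moreover, $\mathbb P(\mathcal E_{\ell-1}\setminus\mathcal E_\ell)\le4e^{-p_\ell/4}$.*

*Proof.* We use induction on $\ell$. Level $0$ is valid on $\mathcal G_0$, because $a=0$ and $\epsilon_0\ge A^2\sqrt{p_0}\ge\Omega$.

Suppose that level $\ell$ is valid and $\mathcal E_\ell$ holds. By (9), (15) and (12), on each active cell,

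$$|f(u)-F_Q(u)|\le8\theta(\Delta(u)+20\epsilon)+4r+\frac\epsilon8+\theta|u-\bar u|_a\le\frac{\Delta(u)+\epsilon}2 .$$

Equivalently,

$$f^*-\tfrac32\Delta-\tfrac\epsilon2\le F_Q\le f^*-\tfrac12\Delta+\tfrac\epsilon2.\tag{18}$$

Some active cell contains a maximizer, so $|\hat F_\ell-f^*|\le\epsilon/2$. This gives (17), and shows that a child containing that maximizer is retained.

Consider a retained child with slope $a'$ and anchor $\bar u'$. We have $f^*-3\epsilon/2\le F_Q(\bar u')\le f^*+\epsilon/2$, and $F_Q(u)=F_Q(\bar u')-|u-\bar u'|_{a'}$ on the child. So (18) gives

$$\Delta(u)\le4\epsilon+2|u-\bar u'|_{a'},\qquad|u-\bar u'|_{a'}\le\epsilon+\tfrac32\Delta(u).$$

Since $\epsilon_\ell\le5\epsilon_{\ell+1}$, the next level is valid.

Finally, on $\mathcal E_{\ell-1}\cap\mathcal G_\ell$, Lemma D.1 shows that there are at most $e^{p/2}$ active cells, all with spread slopes. This last property is determined by the history. Given any history with this property, Lemma D.2 shows that some cell is inaccurate with probability at most $e^{-p/2}$. Adding $\mathbb P(\mathcal G_\ell^c)$ proves the last claim. ∎

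Let $K_\ell$ be the total regret of the level-$\ell$ queries in the ideal run. We now decompose the regret of the real run.

**Lemma D.4.** *The real run satisfies*

$$R_T\le\underbrace{22\sum_{\ell=0}^LK_\ell\mathbf 1_{\mathcal E_\ell}}_{\text{Term 1}}+\underbrace{2T\epsilon_L}_{\text{Term 2}}+\underbrace{T\Omega\mathbf 1_{\mathcal E_0^c}+14T\sum_{\ell=1}^L\epsilon_{\ell-1}\mathbf 1_{\mathcal E_{\ell-1}\setminus\mathcal E_\ell}}_{\text{Term 3}} .$$

*Proof.* The claim is clear if $\mathcal E_0$ fails or level $0$ is not completed. Otherwise let $m$ be the last completed level for which $\mathcal E_m$ holds. The regret up to the end of level $m$ is $\sum_{\ell\le m}K_\ell$.

By (17), $\Delta(\hat u_m)\le2\epsilon_m$, and $\hat u_m$ is accepted. By (17) and (G2), any recommendation accepted later has $\Delta\le10\epsilon_m$. By (17) and (G1), if $n$ exploration queries are made after level $m$, they cost at most $2n\epsilon_m+4T\epsilon_m$. So the regret after level $m$ is at most $14T\epsilon_m$.

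If $m=L$, the regret after level $m$ is in fact at most Term 2. If $m<L$ and $\mathcal E_{m+1}$ fails, it is covered by Term 3.

In the remaining case, $\mathcal E_{m+1}$ holds but level $m+1$ was cut short. If the horizon cut it short, then $R_T\le\sum_{\ell\le m+1}K_\ell$. If (G1) did so for some level $m'\le m$, then (17) gives

$$2T\epsilon_{m'}<T\epsilon_{m'}+\tfrac32\sum_{\ell\le m+1}K_\ell.$$

Hence $14T\epsilon_m\le21\sum_{\ell\le m+1}K_\ell$, and $R_T$ is at most Term 1. ∎

**Lemma D.5 (Bounding Term 1).** *On $\mathcal E_\ell$, $\ K_\ell\le CH_\ell\,p_\ell^9\,\eta^{-6}\,\Psi_\eta(\tau_\ell^{-2})$.*

*Proof.* We bound the regret of one active cell, using (12) and $\epsilon\le p^2h^2$. The queries at the anchor cost at most $40\epsilon/\tau^2$.

By (13) with $y=h$, we have $\sum_{i\in G_j}b_i\le Cph+\lambda_j|G_j|/h$. So $G_j$ has at most $Cp+\lambda_j|G_j|/h^2$ blocks. Its queries cost at most

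$$N_j\big(20\epsilon\cdot\#\text{blocks}+2\lambda_j|G_j|\big)\le CN_j\big(p^3h^2+p^2\lambda_j|G_j|\big).$$

If $G_j$ is nonempty, then (12) gives $\lambda_j\le\tau+10\epsilon+4\Omega\le Cp^2$. Hence $N_j\le C(j+1)^2p^4/\lambda_j^2$. By (14), the cost of $G_j$ is at most

$$Cp^8(j+1)^2\Big(\frac{h^2}{\lambda_j^2}+\frac1{\lambda_j}+\sum_{i\in I}\min\Big\{\frac1{\lambda_j},\frac1{b_i}\Big\}\Big).$$

We have $\tau\le h^2$, and $\tau\le b_i\le s_i$ for $i\in I$. Summing over $j$, the cell costs at most

$$Cp^8\Big(\frac{h^2}{\tau^2}+\sum_{i\in I}\frac{\Lambda_i^3}{b_i}\Big),\qquad\Lambda_i=\log\frac{2s_i}\tau.$$

By (2), $h^2/\tau^2=\Psi_0(\tau^{-2})$. For an unsplit variable, $b_i=s_i$. For a split variable,

$$\frac{\Lambda_i^3}{b_i}\le\frac{2\Lambda_i^3}{\sqrt\tau}\le\frac{s_i}\tau+\frac{\Lambda_i^6}{s_i}.$$

The claim follows from $\sum_is_i/\tau\le p/\tau$ and $\Lambda_i^3+\Lambda_i^6\le C\eta^{-6}(s_i/\tau)^{2\eta}$. ∎

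**Lemma D.6 (Bounding Terms 2 and 3).** *The sum of Terms 2 and 3 has expectation at most $CA^6S^3\Psi_0(T)$.*

*Proof.* We have $\epsilon_{L-j}\le5^j\epsilon_L$ and $p_{L-j}\ge16j$. By (4), $\|\Omega\|_{L^2}\le CS\le C\epsilon_0$. Lemma D.3, with Cauchy–Schwarz for the first summand, bounds the expectation of Term 3 by

$$CT\epsilon_L\sum_{j\ge0}5^je^{-2j}\le CT\epsilon_L.$$

Since $\tau_{L+1}<T^{-1/2}$, we have $Th_L^2\le4T\varphi(T^{-1/2})=4\Psi_0(T)$. Finally, $\epsilon_L=A^{11/2}S^3h_L^2$. ∎

**Proof of Theorem 4.2.** We now fix $A$ and allow constants to depend on it.

If there is no level, then $\Psi_0(T)>Th_0^2=T/(AS)^2$. The bound $\mathbb ER_T\le CST$ from (4) then suffices.

Otherwise, $\varphi(2\tau)\le4\varphi(\tau)$ gives $\tau_{\ell-1}\ge2\tau_\ell$. So $\tau_{L-j}^{-2}\le4^{-j}T$, and

$$\Psi_\eta(\tau_{L-j}^{-2})\le4^{-\eta j}\Psi_\eta(T).$$

By Lemma C.4 and Young's inequality,

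$$p_{L-j}^9\,\mathbb EH_{L-j}\le\exp\big(CS^2+C\sqrt S\,j^{3/4}\big)\le e^{CS^2/\eta^3}2^{\eta j}.$$

By Lemma D.5, Term 1 has expectation at most

$$C\eta^{-6}e^{CS^2/\eta^3}\Psi_\eta(T)\sum_{j\ge0}2^{-\eta j}.$$

The sum is at most $C/\eta$. Lemmas D.4 and D.6 complete the proof, after enlarging $C$. ∎

## E Proof of Theorem 4.3

In this appendix the constants $c,C>0$ may depend on $S,\rho_0,\nu,\sigma$. Let $u^t$ be the queries of an arbitrary algorithm. Posteriors are taken just before the $t$-th observation. The theorem follows by averaging the next two bounds.

**Lemma E.1.** $\ \mathbb ER_T\ge c\sum_i\min\{Ts_i,1/s_i\}$.

*Proof.* Fix $t$. Let $J=\{i:(t-1)s_i^2\le1\}$ and $S_J=\sum_{i\in J}s_i$. Let $\chi_i=\pm1$ point from $u^t_i$ towards the farther endpoint of $[0,s_i]$.

For $i\in J$, (6) shows that the posterior variance of $\partial_if(u^t)$ is at least $(1+\sigma^{-2})^{-1}$. By (4), its posterior mean is at most $C$ in absolute value with probability at least $1/2$. Hence

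$$\mathbb E(\chi_i\partial_if(u^t))_+\ge c.$$

Let $0<\lambda\le1/2$ and $\beta=\lambda S_J$. Consider

$$X(u,v)=f(u+v)-f(u)-\langle\nabla f(u),v\rangle,$$

for $u\in\mathcal B$ and $v$ supported on $J$ with $|v_i|\le\lambda s_i$. Such $v$ have $\|v\|\le\beta$.

By (3), the $L^2$ increments of $X$ in $v$ are at most $C\beta\|v-v'\|$. Since $|e^{\mathrm ix}-1-\mathrm ix|\le2|x|^{1+\alpha}$, its squared increments in $u$ are at most

$$4\,\mathbb E\big[\langle\omega,u-u'\rangle^2|\langle\omega,v\rangle|^{2+2\alpha}\big]\le C\beta^{2+2\alpha}\|u-u'\|^2 .$$

As $X(u,0)=0$, Sudakov–Fernique gives

$$\mathbb E\sup|X|\le C(\beta^2+\beta^{1+\alpha}S)\le C\lambda^{1+\alpha}S_J.$$

Choose $v_i=\lambda s_i\chi_i\mathbf 1\{\chi_i\partial_if(u^t)>0\}$ for $i\in J$. Then $u^t+v\in\mathcal B$, so

$$\mathbb E\Delta(u^t)\ge\mathbb E[f(u^t+v)-f(u^t)]\ge(c\lambda-C\lambda^{1+\alpha})S_J.$$

Take $\lambda$ to be a small constant and sum over $t$. Variable $i$ belongs to $J$ in at least $\min\{T,s_i^{-2}\}$ rounds, which proves the lemma. ∎

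**Lemma E.2.** $\ \mathbb ER_T\ge c\sqrt T$.

*Proof.* Assume that $s_1\ge\sqrt{\rho_0}$, and let $u^*$ be a maximizer of $f$. Put $\varepsilon=\mathbb ER_T/T$, which is positive by Lemma E.1. We may assume that $\varepsilon$ is below a small constant, since otherwise there is nothing to prove. Put $y=\sqrt\varepsilon$.

*Step 1: the maximizer is often interior in coordinate 1.* Let $z$ be the center of $\mathcal B$. By (4), for a large constant $\beta$, with probability at least $1/2$ all maximizers of $f+\beta k(\cdot-z)$ lie within $s_1/4$ of $z$.

By the Cameron–Martin formula, the law of this shifted process has density $e^{\beta f(z)-\beta^2/2}$ with respect to the law of $f$. Cauchy–Schwarz then gives

$$\mathbb P\big(u_1^*\in[s_1/4,3s_1/4]\big)\ge\pi_0:=e^{-\beta^2}/4.$$

*Step 2: quadratic growth.* Let $\psi=k(\cdot-w)$ with $w\in\{0,e_1\}$. Write $f=f_0+\zeta\psi$, where $\zeta=f(w)$ is standard normal and independent of $f_0$. The function $\Phi(x)=\max_{\mathcal B}(f_0+x\psi)$ is convex with slopes in $[0,1]$. So $\Phi''$ is a measure of mass at most $1$.

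By the Hardy–Littlewood maximal inequality, the set of $x$ such that $\Phi''([x-r,x+r])>Kr$ for some $r>0$ has Lebesgue measure at most $C/K$. If $\zeta$ lies outside this set, then $\Phi$ is differentiable at $\zeta$ with $\Phi'(\zeta)=\psi(u^*)$. In that case, for all $u\in\mathcal B$ and all real $r$,

$$f(u)+r\psi(u)\le\Phi(\zeta+r)\le f^*+r\psi(u^*)+Kr^2 .$$

Optimizing over $r$ gives $(\psi(u)-\psi(u^*))^2\le4K\Delta(u)$.

As a function of the squared distance, the kernel has derivative bounded away from $0$ on $[0,(S+1)^2]$. Also $2u_1-1=\|u\|^2-\|u-e_1\|^2$. Use both choices of $w$ and a large constant $K$. With probability at least $1-\pi_0/4$,

$$(u_1-u_1^*)^2\le C\Delta(u)\qquad\text{for all }u\in\mathcal B.$$

*Step 3: curvature.* Let $\Lambda(u)=2f(u)-f(u+ye_1)-f(u-ye_1)$. Define $Y(u,\iota)=f(u)+\iota\Lambda(u)$ for $u\in\mathcal B$ and $\iota\in\{0,1\}$. Put $x=2-2\cos(y\omega_1)$, so that $0\le x\le\min\{4,y^2\omega_1^2\}$. The squared $L^2$ increments of $Y$ equal

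$$\mathbb E\Big[(1+\iota x)(1+\iota'x)\big|e^{\mathrm i\langle\omega,u\rangle}-e^{\mathrm i\langle\omega,u'\rangle}\big|^2+(\iota-\iota')^2x^2\Big].$$

We have $(1+x)^2\le1+6x$, and $\|u-u'\|\le C\|f(u)-f(u')\|_{L^2}$ on $\mathcal B$. So the last display is at most

$$(1+Cy^2)\|f(u)-f(u')\|_{L^2}^2+Cy^4(\iota-\iota')^2.$$

Sudakov–Fernique gives $\mathbb E\sup Y\le\mathbb Ef^*+Cy^2$. Since $f+\Lambda_+\le\sup Y$ pointwise, for every $t$,

$$\mathbb E\Lambda(u^t)_+\le\mathbb E\Delta(u^t)+Cy^2.\tag{19}$$

*Step 4: conclusion.* Choose $t\le T$ with $\mathbb E\Delta(u^t)\le\varepsilon$. By Markov's inequality, with probability at least $\pi_0/4$ the events of Steps 1 and 2 hold together with

$$R_T\le4\varepsilon T/\pi_0,\qquad\Delta(u^t)\le4\varepsilon/\pi_0.$$

For small $\varepsilon$, these imply the event

$$\mathcal F=\Big\{u_1^t\in[y,s_1-y],\quad\sum_{j<t}(u_1^j-u_1^t)^2\le C\varepsilon T\Big\}.$$

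So $\mathbb P(\mathcal F)\ge\pi_0/4$. The event $\mathcal F$ is determined before the $t$-th observation.

Let $W=f(u^t+ye_1)-f(u^t-ye_1)$. In (5) with $z=u^t$, the coefficient of $g_1$ in $W$ is $2yq(y^2)$. By (6), on $\mathcal F$ the posterior standard deviation of $W$ is at least $cy(1+\varepsilon T)^{-1/2}$.

On $\mathcal F$ both points $u^t\pm ye_1$ lie in $\mathcal B$, so $|W|\le2\Delta(u^t)+\Lambda(u^t)$. With (19),

$$c\sqrt{\frac\varepsilon{1+\varepsilon T}}\le\mathbb E\big[|W|\mathbf 1_{\mathcal F}\big]\le C\varepsilon .$$

Hence $\varepsilon+\varepsilon^2T\ge c$. Since $\varepsilon$ is small, this gives $\varepsilon\ge c/\sqrt T$. ∎

## F Limitation

Theorem 4.2 concerns SlopeBO and is not a bound for LassoBO itself. Like the proof of (1), it uses the posterior of the true kernel, so it does not cover estimated length scales. It requires $\nu>2$, which includes Matérn-5/2 but excludes Matérn-3/2, a kernel that Hoang et al. (2025) allow. It bounds the expected regret. Markov's inequality turns it into a bound with probability $1-\delta$ at the price of a factor $1/\delta$, whereas (1) depends polylogarithmically on $1/\delta$.

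The factor $e^{CS^2}$ is large, we have not determined the best dependence on $S$, and we make no empirical claims. For general profiles, a factor $\exp(O(\log^{3/4}T))$ separates our two bounds. The Bayes risk of finite-armed bandits (Lai, 1987) suggests that the exact charge for variable $i$ contains a factor $\log^2(T\rho_i)$, but we have not proved this.
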